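# SketchPolymer Revisited: A Short Proof of the Per-item Quantile Error Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SketchPolymer (Guo et al., KDD 2023) estimates quantiles of individual items in a data stream. Its main theorem says that the quantile error of a sufficiently frequent item reaches $\varepsilon$ with probability $O(\varepsilon^{-d})$. In this paper, we give a short, self-contained proof. The stopping rule of the query bounds the error deterministically by collision counts, and Markov's inequality finishes the argument. We work under the conditions of the original analysis: the recorded maximum is correct, no count used by the query overflows, and values in one logarithmic interval are treated as tied. The proof makes no approximation, holds for every arrival order, and recovers the original constants when the filter threshold is small enough relative to the item's frequency.

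**KEYWORDS:** Per-item quantile, Data stream, Count-Min sketch, Error bound

## 1 INTRODUCTION

### 1.1 Background and Motivation

A quantile of a whole stream can say little about a particular item. For example, one network flow may suffer long delays while the overall latency stays low. SketchPolymer [1] answers per-item queries by keeping logarithmic histograms of all frequent items in shared counters.

Its main guarantee is Theorem 3 of [1], and the only earlier proof we know is the one in that paper. That proof has four parts:

1. A tail bound for the estimated frequency.
2. A two-sided tail bound for one histogram count, which uses a binomial model of the filter and a Chernoff bound.
3. A tail bound for sums of counts, which is asserted without proof and applied to a range with a random endpoint.
4. Three approximate identities that convert count errors into quantile error.

We show that the separate estimates, the binomial model and the approximations can all be avoided.

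### 1.2 Our Proposed Solution

We bound the quantile error first and take probabilities only at the end.

**Key Technique I: Exact Bracketing.** The query stops when a running sum passes a target, so the target lies between two consecutive partial sums. For an item of frequency $f$ and filter threshold $\mathcal T$, this gives, under the conditions stated in the abstract,
$$f\,|\hat w-w|\le \mathcal T+\max\Big\{(1-w)\min_i X_i,\ \min_i Y_i\Big\}.$$
Here $X_i$ and $Y_i$ count hash collisions in row $i$ of the two counting stages. The filter appears only through the number $\mathcal T$.

**Key Technique II: Whole-row Counting.** We count collisions over the unfiltered stream and over a range of intervals fixed in advance. Each count then depends on a single hash function, so only its mean is needed. Summing within a row before applying Markov's inequality is the range-query argument of Cormode and Muthukrishnan [2].

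### 1.3 Key Contributions

- We prove an explicit error bound directly from the algorithm, with no auxiliary lemma (Theorem 1).
- We obtain the main theorem of [1] from it by substitution, with the frequency assumption made quantitative (Theorem 2).
- We show by example that the conditions on ties, frequency and overflow cannot be omitted (Section 4.2).

## 2 PROBLEM STATEMENT AND RELATED WORK

### 2.1 Problem Statement

We fix an item $e$ and a number $w\in[0,1]$. Table 1 collects the notation.

**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $N$, $f$ | Number of all records, and of records of $e$ |
| $a>1$ | Base of the logarithm |
| $\mathcal T$ | Filter threshold, an integer with $0\le\mathcal T<f$ |
| $F(s)$ | Number of records of $e$ with level at least $s$ |
| $T_e$ | Largest level of a record of $e$ |
| $l$ | Level of the true $w$-quantile of $e$ |
| $d^{(k)}$, $n^{(k)}$ | Number of rows, and of cells per row, in Stage $k$ |
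| $h_i^{(k)}$ | Hash function of row $i$ in Stage $k$ |

**Definition 1. Data Stream.** *A stream is a fixed sequence of records $(x,t)$, where $x$ is an item and $t>0$ is a value. The record has level $u=\lfloor\log_a t\rfloor$ and key $(x,u)$.*

**Definition 2. Quantile.** *The $w$-quantile of $e$ is the $(\lfloor w(f-1)\rfloor+1)$-th smallest of its $f$ values.*

**Definition 3. Quantile Error.** *An answer $a^{\hat l}$ represents level $\hat l$, which occupies the quantiles in $[\,1-F(\hat l)/f,\ 1-F(\hat l+1)/f\,]$. Its real quantile $\hat w$ is the point of this interval nearest to $w$. Thus*
$$f\,|\hat w-w|=\max\big\{0,\ F(\hat l+1)-(1-w)f,\ (1-w)f-F(\hat l)\big\}.\tag{1}$$

Definition 3 treats values on one level as tied. The approximate identities of [1] do so implicitly, since they neglect the count of the boundary level. Any other choice of $\hat w$ in the interval, such as the fraction of values below the answer, adds at most that level's share of the $f$ records to the error.

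**Hash functions.** For $k=2,3$, we make the standard assumption of [2]: the functions $h_i^{(k)}$ are independent, and each sends two distinct arguments to the same cell with probability at most $1/n^{(k)}$. The hash functions of Stages 1 and 4 may be arbitrary.

### 2.2 Related Work

*2.2.1 Quantile Estimation.* GK [3] and KLL [4] summarize a single stream of values, and DDSketch [5] does so with logarithmic intervals. SQUAD [6] and MagnifierSketch [7] answer per-item queries with other data structures. The idea of charging each unseen record one unit of rank error appears in the analysis of QUASI in [6] and in Rinberg et al. [8]. From [1] we keep the observation that Stage 2 collisions lower the answer, while Stage 3 collisions on the levels above the true quantile raise it.

*2.2.2 Frequency Estimation.* The Count-Min sketch [2] increments one hashed counter in each row and answers a query with the smallest of the corresponding counters. Our probabilistic step follows its analysis and is written out in full.

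*2.2.3 Membership Query.* A Bloom filter [9] sets several hashed bits on insertion and accepts a key when all its bits are set. We use only the fact that it accepts every inserted key.

## 3 SKETCHPOLYMER ALGORITHM

In this section, we recall the final version of the algorithm in [1].

**Insertion.** Stage 1 (Filter Stage) is a Count-Min sketch on items. If its estimate for an arriving item is below $\mathcal T$, the item's counters are incremented and the record is *discarded*. Otherwise the record is *admitted* to the other three stages:

- Stage 2 (Polymer Stage) hashes the item to one cell per row. Each cell keeps the number of records it has received and their largest level.
- Stage 3 (Splitting Stage) is a Count-Min sketch on keys, whose counters stop at 255.
- Stage 4 (Verification Filter) is a Bloom filter on keys.

**Query.** Let $\hat f$ and $\hat T$ be the smallest count and the smallest stored level among the Stage 2 cells of $e$. Let $c_u$ be the Stage 3 estimate for $(e,u)$ if Stage 4 accepts this key, and $0$ otherwise. Put
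$$S(s)=\sum_{s\le u\le\hat T}c_u .$$
The query visits the levels $\hat T,\hat T-1,\dots$ until this sum reaches $(1-w)\hat f$. It therefore returns $a^{\hat l}$, where
$$\hat l=\max\{s\le \hat T+1:\ S(s)\ge(1-w)\hat f\}.\tag{2}$$
If the target is never reached, we set $\hat l=-\infty$ and read $F$ and $S$ there as limits. We say that the query *overflows* if $c_u=255$ at a visited level.

## 4 MATHEMATICAL ANALYSIS

In this section, we state the general bound, specialize it to the theorem of [1], and examine its assumptions. Both proofs are in Appendix A.

### 4.1 Error Bound

**Theorem 1.** *Fix $\varepsilon>\mathcal T/f$ and an integer $U\ge l$. Except with probability at most*
$$\left(\frac{(1-w)(N-f)}{(\varepsilon f-\mathcal T)\,n^{(2)}}\right)^{d^{(2)}}+\left(\frac{(U-l)N}{(\varepsilon f-\mathcal T)\,n^{(3)}}\right)^{d^{(3)}},\tag{3}$$
*the following holds: if $\hat T\le U$ and the query does not overflow, then $|\hat w-w|<\varepsilon$.*

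*Proof.* Given in Appendix A.1. □

Theorem 3 of [1] assumes $f\gg\mathcal T$ and $\hat T=T_e$. It also inherits the no-overflow condition from Theorem 2 of that paper. A bound $O(\varepsilon^{-d})$ with $\varepsilon\le1$ is informative only through its constant, so we state the result with constants.

**Theorem 2 (main theorem of [1]).** *Let $\varepsilon>0$, $d=\min\{d^{(2)},d^{(3)}\}$, and*
$$\alpha=\frac{N(1-w)}{f\,n^{(2)}},\qquad \beta=\frac{N(T_e-l+1)}{f\,n^{(3)}}.$$
*Let $P$ be the probability that $\hat T=T_e$ and the query does not overflow, yet $|\hat w-w|\ge\varepsilon$.*

*(i) If $\varepsilon f\ge2\mathcal T$, then $P\le 2^d(\alpha^d+\beta^d)\,\varepsilon^{-d}=O(\varepsilon^{-d})$.*

*(ii) If $\varepsilon f>\mathcal T\max\{N/f,\ T_e-l+1\}$, then $P\le(\alpha/\varepsilon)^{d^{(2)}}+(\beta/\varepsilon)^{d^{(3)}}$.*

*Proof.* Given in Appendix A.2. □

Part (ii) is exactly the expression reached in [1, Appendix A.3], where $\mathcal T$ is neglected. As in that proof, probabilities are not conditioned on the assumptions. Conditioning would divide the bounds by the probability of the assumptions, which does not depend on $\varepsilon$.

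Theorem 1 also applies without any assumption on $\hat T$. If $U$ is the largest level in the stream, then $\hat T\le U$ always holds.

### 4.2 Role of the Assumptions

In each example below, the stream contains only the item $e$, and $\hat T=T_e$. The error persists as the rows grow wider, although the expression in Theorem 2(ii) tends to zero.

**Case 1: Ties.** Take $\mathcal T=0$, $w=0.95$ and 200 distinct values in $(1,a)$. The query returns $a^0=1$, which is the correct level but lies below every value. The error must therefore be measured up to one level, as in Definition 3.

**Case 2: Frequency.** Take $\mathcal T=50$ and $w=0.99$, with 51 records on level 1 followed by 199 on level 0. The target is 2. With probability at least $1-1/n^{(3)}$, we have $c_1=1$ and $c_0=199$, so $\hat l=0$ and $\hat w=0.796$. The error is $0.194$, close to $\mathcal T/f=0.2$.

**Case 3: Overflow.** Take $\mathcal T=0$ and $w=0.95$, with 5000 records on each of levels 0 and 1. The target is 500 and $c_1=c_0=255$. Hence $\hat l=0$ and $\hat w=0.5$ for every choice of hash functions.

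## 5 CONCLUSION

Under the conditions of the original analysis, the error bound of SketchPolymer follows from the stopping rule of its query and the mean number of collisions in a row. The filter costs at most $\mathcal T$ ranks in any arrival order, so it needs no probabilistic analysis.

## A PROOFS IN SECTION 4

### A.1 Proof of Theorem 1

*Proof.* Let $X_i$ be the number of records whose item differs from $e$ but collides with it under $h_i^{(2)}$. Let $Y_i$ be the sum, over $l<u\le U$, of the number of records whose key differs from $(e,u)$ but collides with it under $h_i^{(3)}$. Both counts include discarded records.

Suppose that $\hat T\le U$ and the query does not overflow. For every row $i$ of the relevant stage,
$$F(\hat l+1)-\mathcal T\ \le\ S(\hat l+1)\ \le\ (1-w)\hat f\ \le\ (1-w)(f+X_i),\tag{4}$$
and, if $\hat l>l$,
$$(1-w)f-\mathcal T\ \le\ (1-w)\hat f\ \le\ S(\hat l)\ \le\ F(\hat l)+Y_i.\tag{5}$$
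The two chains hold for the same three reasons.

- *Left inequalities.* Each discarded record of $e$ increments all Stage 1 counters of $e$, so at most $\mathcal T$ are discarded. Each admitted record of $e$ is counted in $\hat f$ and has level $u\le\hat T$. If $u$ is visited, the record is also counted in $c_u$, because Stage 4 accepts its key and $c_u<255$.
- *Middle inequalities.* These are the stopping rule (2).
- *Right inequalities.* An estimate is at most its counter in row $i$, which counts only matching and colliding records. In (5), all visited levels lie in $(l,U]$.

If $\hat l\le l$, we use $F(\hat l)\ge F(l)\ge f-\lfloor w(f-1)\rfloor\ge(1-w)f$ in place of (5). Substituting into (1) gives
$$f\,|\hat w-w|\le\mathcal T+\max\Big\{(1-w)\min_iX_i,\ \min_iY_i\Big\}.$$

Put $z=\varepsilon f-\mathcal T>0$. An error of at least $\varepsilon$ thus forces $(1-w)X_i\ge z$ for all $i$, or $Y_i\ge z$ for all $i$. By linearity of expectation,
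$$\mathbb E X_i\le\frac{N-f}{n^{(2)}},\qquad \mathbb E Y_i\le\frac{(U-l)N}{n^{(3)}}.$$
Each count depends only on the hash function of its own row. By independence of the rows and Markov's inequality, the two events have total probability at most
$$\prod_{i=1}^{d^{(2)}}\frac{(1-w)\,\mathbb EX_i}{z}+\prod_{i=1}^{d^{(3)}}\frac{\mathbb EY_i}{z},$$
which is at most (3). □

### A.2 Proof of Theorem 2

*Proof.* Take $U=T_e$ in Theorem 1. Under either hypothesis, $z=\varepsilon f-\mathcal T$ is positive.

(i) Here $z\ge\varepsilon f/2$, so $P\le(2\alpha/\varepsilon)^{d^{(2)}}+(2\beta/\varepsilon)^{d^{(3)}}$. If either base exceeds 1, the claim is trivial. Otherwise, lowering both exponents to $d$ can only increase the bound.

(ii) The hypothesis gives $z>\varepsilon f\,\frac{N-f}{N}$ and $z>\varepsilon f\,\frac{T_e-l}{T_e-l+1}$. Hence the two bases in (3) are at most $\alpha/\varepsilon$ and $\beta/\varepsilon$, respectively. □
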